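# Online Learning from Labelers Who Steer the Aggregate: Constant Equilibrium Regret under Log Loss and Sealed Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** In reinforcement learning from human feedback (RLHF), a labeler may misreport to pull the aggregated preference toward his own. Existing online mechanisms reach regret of order $\sqrt T$ over $T$ time slots, but their incentive guarantees concern labelers who want a large weight. We study $N$ forward-looking labelers who care about the aggregate itself: each minimizes the log loss that he expects it to suffer. Feedback is sealed, so labelers see the verified labels but nothing that depends on anyone's feedback. We prove that truthful weighted averaging then has worst-case regret $\Omega(\sqrt T)$. In contrast, the untruthful rule that weighs labelers by likelihood has, in every equilibrium, expected regret at most $\ln N$ against each labeler's *true* preferences, provided his beliefs err only about the labels. This is optimal even for honest labelers. Without private signals, the bound holds on every label sequence, and the equilibrium minimizes the average worst-case regret among all forecasters. A randomized variant keeps a horizon-free bound with high probability for a nearly optimizing labeler who is right only about the law of his own signals. We also obtain $\tilde O(\sqrt T)$ regret for squared loss with label-independent preferences, and for unknown bounded labeler losses with interior preferences and no private signals.

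## I. Introduction

Large language models (LLMs) are aligned with their users by collecting pairwise comparisons from human labelers and training on the aggregated result, for example by direct preference optimization (DPO) [4]. When this is repeated over time, the system can check some comparisons against its customers' experience and learn whom to trust. Hao and Duan [1], [2] cast this as online learning from strategic labelers. They give a weighted averaging mechanism that is truthful and has regret $O(\sqrt T)$.

However, the labeler who motivates their work differs from the labeler in their theorem. The first wants the aggregate to be close to his own preference, so he submits an extreme rating, as voters do under average voting [5]. The second wants a large cumulative weight and is indifferent to the aggregate. This raises our first question:

- *Q1. How well do existing reweighing and truthful averaging perform when labelers steer the aggregate?*

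We show that the rule of [1] can have linear regret in every equilibrium, and that no truthful weighted average does better than order $\sqrt T$.

The literature on selfish experts also concerns experts who value weight or selection. Roughgarden and Schrijvers [6] study unnormalized weights, and Freeman *et al.* [7] obtain regret $O(\sqrt{T\ln N})$ for myopic experts. For forward-looking experts whose beliefs are independent across time, Frongillo *et al.* [8] obtain $O(\sqrt T)$ through approximate truthfulness, and Komiyama *et al.* [9] obtain $\tilde O(\sqrt{NT})$ with exact truthfulness. Labelers who care about the outcome appear in [3] and [10], but in one-shot or offline models. These mechanisms all try to keep feedback close to the truth, although the system only needs an accurate aggregate. Our second question is therefore:

- *Q2. Can a system learn as fast from labelers who steer it as from honest ones?*

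For log loss and sealed feedback, the answer is yes.

1. Under likelihood weights, expected regret against any best-responding labeler is at most $\ln N$, if his beliefs err only about the labels (Theorem 1). Beliefs may be arbitrarily correlated across time.
2. Without private signals, the equilibrium aggregate is unique and minimizes the average worst-case regret on each instance. It can be strictly better than the honest aggregate (Theorem 2).
3. With a randomized start, a horizon-free bound holds with high probability even if the labeler misjudges the others and optimizes only to polynomial precision. He must be right about the law of his own signals (Theorem 3).
4. Two further mechanisms give $\tilde O(\sqrt T)$ regret. One handles the squared loss of [1] when preferences do not depend on labels (Theorem 4). The other handles unknown bounded labeler losses when there are no private signals and preferences stay away from 0 and 1 (Theorem 5).

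To our knowledge, these include the first horizon-free regret bounds for forward-looking labelers who steer the aggregate.

Several ingredients are classical. Likelihood weights and their $\ln N$ bound against *reports* are standard [11]. The same weights arise in markets of price-taking Kelly bettors [12] and in Pareto-optimal policies for principals with known, differing beliefs [13]. Our key inequality has the form of the optimality condition for log-optimal portfolios [14]. Without signals, our game reduces to a contribution game of the kind solved by Brandt *et al.* [15]. The new point is that a selfish labeler's own optimality condition bounds the regret against preferences that he never reports.

## II. System Model and Problem Formulation

We first describe the fine-tuning process and then define the game.

### A. System Model of LLM Fine-Tuning with Steering Labelers

There are $N\ge2$ labelers and $T$ time slots. For $p\in[0,1]$, write $p[1]=p$ and $p[0]=1-p$. Following [1], each slot $t$ has three stages.

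*Stage I. Online Preference Feedback:* The system presents a prompt with two responses. The label $y_t\in\{0,1\}$, not yet known, indicates whether customers prefer the first response. Labeler $i$ receives a signal $s_i^t$ from a finite set, which contains the prompt and any private information. He then knows
$$I_i^t=(s_i^1,y_1,\dots,s_i^{t-1},y_{t-1},s_i^t).$$
He holds a belief $\mathbb P_i$, an arbitrary joint law of all signals and labels. His *true preference* is $b_i^t=\mathbb P_i(y_t=1\mid I_i^t)$, which we assume lies in $(0,1)$. He submits feedback $r_i^t\in[0,1]$.

*Stage II. Aggregation and Policy Optimization:* The system trains on the soft label
$$\hat p_t=\sum_{i=1}^N\pi_i^t r_i^t,\qquad \pi_i^t=\frac{w_i^t}{\sum_j w_j^t},\tag{1}$$
where $w_i^1=1$. If all weights vanish, set $\hat p_t=1/2$.

*Stage III. Reweighing:* The system verifies and publishes $y_t$, and updates the weights.

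A policy that fits the soft label has DPO loss $-\ln\hat p_t[y_t]$ on the verified label. Labeler $i$ minimizes the total of this loss that he expects:
$$L_i=\mathbb E_i\Big[\sum_{t=1}^T-\ln\hat p_t[y_t]\Big].\tag{2}$$
Suppose that, given $I_i^t$, he regards $y_t$ as independent of the others' feedback so far. Then (2) equals $\mathbb E_i\sum_t\mathrm{KL}(b_i^t\,\|\,\hat p_t)$ plus a constant. So he wants the aggregate to be close to his own preference.

Define
$$Q=\prod_t\hat p_t[y_t],\qquad B_i=\prod_t b_i^t[y_t],\qquad W_i=\prod_t r_i^t[y_t].$$
The system's regret against the true preferences of labeler $i$, and against the best labeler, are
$$R_i(T)=\ln\frac{B_i}{Q},\qquad R(T)=\max_i R_i(T).\tag{3}$$

Throughout, **feedback is sealed**. Labelers do not observe the others' feedback, the weights or the aggregates, and feedback does not affect signals or labels. The incentive definitions in [1] and [9] likewise hold the others' feedback fixed when one labeler deviates.

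### B. Dynamic Bayesian Game Formulation

A *strategy* of labeler $i$ maps each $I_i^t$ to a feedback value. His *conjecture* is a finitely supported joint law of his signals, the labels and the others' feedback, which agrees with $\mathbb P_i$ on his own observations. We write $\mathbb E_i$ for expectation under it. A *best response* is a strategy that minimizes his expected loss.

**Definition 1 (Equilibrium).** A strategy profile is an equilibrium if each labeler best responds to the conjecture induced by $\mathbb P_i$ and the others' actual strategies.

Finite randomization and correlation devices can be included in the signals. A labeler is *signal-free* if his signals are constant. His preference is then a fixed function of the past labels, such as an arbitrary fixed sequence. A game is signal-free if all labelers are. The system never knows the beliefs or preferences.

Labelers who disagree cannot all be right, so we distinguish their beliefs from the true law $\mathbb P$.

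**Definition 2 (Erring Only about Labels).** Labeler $i$ errs only about labels if, for some functions $\theta_t(I_i^t)\in[0,1]$ and every realization $\omega$ of signals and labels,
$$\mathbb P(\omega)=\mathbb P_i(\omega)\prod_{t=1}^T\frac{\theta_t[y_t]}{b_i^t[y_t]}.\tag{4}$$

Thus the true probability $\theta_t$ of each label may be unrelated to $b_i^t$. He is right about how his own signals evolve, and about the others' signals given all his observations. Two cases show the scope of (4).

- In a signal-free game, (4) holds for every fixed label sequence: take $\theta_t$ to be its $t$-th entry.
- For any true law with $0<\mathbb P(y_t=1\mid I_i^t)<1$ and any preferences, (4) can be solved for $\mathbb P_i$. So labels may be correlated with everyone's private information.

If a slot has several prompts, as in [1], the system can verify one chosen uniformly at random after collecting the feedback. Answering all prompts is equivalent to receiving the chosen index as part of the signal. The expected loss on that prompt is the slot average, so the expected regret bound of Theorem 1 also covers slot-averaged losses.

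## III. Two Benchmark Schemes: Small-Step Reweighing and Truthful Averaging

This section answers Q1. All proofs are in the Appendix.

### A. Benchmark 1: Small-Step Reweighing

The rule of [1] is $w_i^{t+1}=w_i^t\big(1-\alpha(r_i^t-y_t)^2\big)$, with $\alpha$ of order $T^{-1/2}$.

**Lemma 1.** *Let $N=2$, $T$ be even and $0\le\alpha\le1/200$. There is a signal-free game, with preferences that depend on past labels, in which benchmark 1 has an equilibrium and every equilibrium has $R(T)\ge0.18\,T$ on the label sequence $1010\cdots$. The squared-loss regret of [1] on this sequence is at least $0.065\,T$.*

A small step makes exaggeration cheap. Both labelers submit extreme feedback, and the system cannot tell which of them is more accurate.

### B. Benchmark 2: Truthful Weighted Averaging

One might try to repair the update so that steering labelers are honest.

**Lemma 2.** *Let the weights in (1) be any randomized function of past feedback and labels. If honest feedback is an equilibrium of every signal-free game, then $\mathbb E R(T)\ge\sqrt T/5$ for some such game and label sequence.*

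Any real averaging rewards exaggeration, so a truthful scheme must follow a single labeler in each slot. Since constant regret requires averaging, we give up truthfulness.

## IV. Likelihood-Weighted Aggregation Mechanism: Design and Analysis

We present the mechanism and its regret, describe its equilibrium, and then weaken the assumptions on labelers.

### A. Mechanism Design and Equilibrium Regret

**Definition 3 (Likelihood-Weighted Aggregation).** The system aggregates by (1) and updates
$$w_i^{t+1}=w_i^t\cdot r_i^t[y_t].\tag{5}$$

Under (5), feedback is also a bet of the labeler's weight on the label. He can therefore set aside a small part of his weight and bet it according to any other strategy. A best response cannot gain from doing so, which gives the following inequality.

**Proposition 1.** *Under Definition 3, an equilibrium exists. If labeler $i$ best responds, then every strategy $\theta$ of his satisfies*
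$$\mathbb E_i\Big[\frac{\prod_t\theta_t[y_t]}{Q}\Big]\le\mathbb E_i\Big[\frac{W_i}{Q}\Big]\le N.\tag{6}$$

One of these strategies is the true law of the labels. Neither the labeler nor the system needs to know which one it is.

**Theorem 1.** *Under Definition 3, let the other labelers use arbitrary strategies. Suppose labeler $i$ best responds to them for the loss (2) and errs only about labels. Then, for every $T$,*
$$\mathbb E_{\mathbb P}\big[e^{R_i(T)}\big]\le N.$$
*Hence $\mathbb E_{\mathbb P}R_i(T)\le\ln N$, and $R_i(T)\le\ln(N/\delta)$ with probability at least $1-\delta$. In every equilibrium of a signal-free game,*
$$R(T)\le\ln N\quad\text{on every label sequence.}$$
*For $T\ge\log_2N$, no mechanism guarantees a smaller constant, even if it is told the true preferences.*

Steering therefore costs nothing in worst-case regret. The guarantee against labeler $i$ uses only his own rationality, so the others may collude or be malicious.

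### B. What the Equilibrium Computes

In a signal-free game, $B_i$, $W_i$ and $Q$ are probability distributions on $\{0,1\}^T$. Every distribution $Q'$ on this set is a sequential forecaster. Its worst-case regret against labeler $i$ is
$$\rho_i(Q')=\max_y\ln\frac{B_i(y)}{Q'(y)}.$$
For a forecaster who knows all preferences, the least possible value of $\max_i\rho_i$ is $\ln\mathcal S$, where $\mathcal S=\sum_y\max_iB_i(y)$. It is attained by the normalized maximum likelihood forecaster $\max_iB_i/\mathcal S$ [16].

**Theorem 2.** *In a signal-free game under Definition 3, all equilibria produce the same forecaster $Q^*$. With $\rho_i^*=\rho_i(Q^*)$, the following hold.*

*(a) $Q^*(y)=\max_i e^{-\rho_i^*}B_i(y)$ for all $y$. Every labeler with $B_i\ne Q^*$ misreports at some history.*

*(b) $Q^*$ is the unique minimizer of $\frac1N\sum_i\rho_i(Q')$ over all forecasters $Q'$. Moreover, $\frac1N\sum_ie^{\rho_i^*}\le\mathcal S$.*

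*(c) For each fixed $N$, there are games with $T\to\infty$ in which every $\rho_i^*\to0$, while honest feedback to the same mechanism gives every $\rho_i\to\ln N$.*

So the labelers' misreports make the system carry out a weighted form of normalized maximum likelihood for preferences that it never learns. Parts (a) and (b) are the forecasting counterpart of the equivalence between equilibrium and Nash welfare in [15], with label sequences in the role of charities. We include a direct proof.

### C. Wrong Conjectures and Approximate Optimization

Theorem 1 asks a labeler to predict the others correctly and to optimize exactly. A little randomization relaxes both requirements.

**Definition 4 (Randomized Start).** Fix $\gamma\in(0,1)$. With probability $1-\gamma$, the system starts from uniform weights; call this event $\mathcal U$. Otherwise it gives all initial weight to one uniformly random labeler. It keeps the draw secret and uses (1) and (5).

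**Theorem 3.** *Under Definition 4, let labeler $i$ have preferences in $[\varepsilon,1-\varepsilon]$ and any conjecture. Suppose that:*

*(i) his expected loss (2) is finite, and at no $I_i^t$ of positive probability can he lower its conditional value by more than $\varepsilon^2\gamma^3/(2N^3T^2)$ by changing only his current feedback;*

*(ii) the true law of each of his signals, given his earlier observations, is the one he believes.*

*Then, whatever the other labelers actually do,*
$$\mathbb E_{\mathbb P}\big[e^{R_i(T)}\,\big|\,\mathcal U\big]\le 2N^2/\gamma.$$
*In particular, $R_i(T)\le\ln(2N^2/\gamma^2)$ with probability at least $1-2\gamma$. If he is signal-free, (ii) is vacuous, and on $\mathcal U$ we have $R_i(T)\le\ln(2N^2/\gamma)$ for every label sequence.*

Every best response with finite loss satisfies (i). The proof also explains why the misreports are harmless. A labeler reports his preference tilted by the final influence that he expects after each label. One tilt can be large, but the tilts telescope over time.

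## V. Extensions to Other Losses

So far, the labelers and the system both used log loss. We now relax this, at the cost of a slower rate.

### A. Squared Loss

Suppose labeler $i$ minimizes $\mathbb E_i\sum_t(\hat p_t-y_t)^2$. We use noise to turn this objective into an exact log loss.

**Definition 5 (Noisy-Label Aggregation).** Fix $\tau\in(0,1)$ and write $\tilde p=\frac12+\tau(p-\frac12)$. Instead of $y_t$, the system publishes an independent draw $z_t\sim\mathrm{Bernoulli}(\tilde y_t)$. It updates $w_i^{t+1}=w_i^t\,\tilde r_i^t[z_t]$. Given $q_t=\sum_i\pi_i^tr_i^t$ and $x=2q_t-1$, it outputs $\hat p_t=(1+X_t)/2$. Here $X_t=\pm\sqrt{v(x)}$ is drawn with mean $m(x)$, where
$$m(x)=\frac{1-\tau^2}{\tau}\operatorname{artanh}(\tau x),\qquad v(x)=-\frac{1-\tau^2}{\tau^2}\ln(1-\tau^2x^2).$$

**Theorem 4.** *Let the signals have a law $\mu$ that does not involve the labels, and let each preference depend only on the labeler's own signals. Suppose labeler $i$ knows $\mu$, believes that given all signals the labels are independent $\mathrm{Bernoulli}(b_i^t)$, and minimizes expected squared loss. Let $T>\ln N$ and $\tau=(\ln N/T)^{1/4}$. Then Definition 5 has an equilibrium. In every equilibrium, for every fixed label sequence and every $i$,*
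$$\mathbb E\sum_{t=1}^T\big[(\hat p_t-y_t)^2-(b_i^t-y_t)^2\big]\le\sqrt{T\ln N}.$$

When $\mu$ is a point mass, this is the regret of [1] on arbitrary preference and label sequences. It achieves the rate of [1] for labelers who minimize their squared distance to the aggregate.

### B. Unknown Labeler Losses

Now let every labeler be signal-free, with preference $b_i(h)\in[\varepsilon,1-\varepsilon]$ after label history $h$, where $\varepsilon\le1/3$. If the system outputs $p$ at $h$, he loses $d_i(p,h)\in[0,1]$, and he minimizes his expected total loss. The system does not know $d_i$. We assume only that
$$d_i(p,h)=0\iff p=b_i(h),\qquad d_i(\varepsilon,h)+d_i(1-\varepsilon,h)\ge2/T.\tag{7}$$
No convexity or continuity is needed, and the stakes may vary with the history.

The next mechanism separates betting from feedback. It combines storable votes [17] with a Tullock contest [18]. It relies on the tendency of complete markets to move wealth toward accurate beliefs [19].

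**Definition 6 (Token Aggregation).** Each labeler starts with a balance of one token. In each slot he submits feedback $r_i\in[\varepsilon,1-\varepsilon]$, an amount $S_i$ to spend from his balance, and a bet $\beta_i\in[0,1]$. His unspent balance is multiplied by $\beta_i[y_t]$.

- With probability $1-1/T$, the system outputs $r_j$, where $j$ is drawn with probability proportional to $S_j^\eta$ (uniformly if nobody spends).
- Otherwise it draws $j$ uniformly. It outputs $r_j$ with probability $S_j^\kappa$, and a uniform element of $\{\varepsilon,1-\varepsilon\}$ with the remaining probability.

**Theorem 5.** *Let $T\ge2$, $\Lambda=\ln(1/\varepsilon)$ and $K=eT^2(2NT^3\Lambda)^3$. Choose*
$$\kappa=\frac1{2T\Lambda},\qquad\eta=\sqrt{\frac{\ln N}{T\Lambda(\Lambda+\ln K)}}.$$
*In the setting above, suppose every labeler satisfies (7) and best responds to some conjecture about the others' messages, right or wrong. Then all feedback is truthful. On every label sequence, the log-loss regret satisfies*
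$$\mathbb E R(T)\le2\sqrt{T\Lambda(\Lambda+\ln K)\ln N}+\Lambda,$$
*which is $O\big(\sqrt{T\ln N\,\ln(NT)}\big)$ for fixed $\varepsilon$.*

## VI. Conclusion

We studied online aggregation from labelers who want to move the aggregate. With sealed feedback and log loss, truthful averaging has worst-case regret $\Omega(\sqrt T)$. Likelihood weighting instead achieves the optimal $\ln N$ in every equilibrium, for labelers who err only about labels.

Our results do not cover labelers who react to published aggregates, or prompts that respond to earlier feedback. We also do not claim that the rates in Theorems 4 and 5 are optimal.

## Appendix

### A. Proof of Lemma 1

Call a history *on the path* if it is a prefix of $1010\cdots$. On the path, let $b_1=0.9$ in odd slots, $b_1=0.6$ in even slots, and $b_2=0.4$ throughout. Off the path, let $b_1=b_2=1/2$. Let $B_i(h)$ be labeler $i$'s probability of history $h$. Up to a constant,
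$$L_i=\sum_hB_i(h)\,\mathrm{KL}\big(b_i(h)\,\|\,\hat p(h)\big).$$
Each step along the path has probability at most $0.9$ for both labelers. Hence the histories on the path that strictly extend $h$ have total probability at most $9B_i(h)$.

*Every equilibrium has large regret.* Honest feedback gives finite loss, so $0<\hat p(h)<1$ in equilibrium. We have
$$\Big|\frac{\partial\hat p}{\partial\ln w_i}\Big|=\big|\pi_ir_i(1-\hat p)-\pi_i(1-r_i)\hat p\big|\le\hat p(1-\hat p).$$
Changing $r_i(h)$ changes each later $\ln w_i$ at rate at most $2\alpha/(1-\alpha)$. Therefore
$$\frac1{B_i(h)}\frac{\partial L_i}{\partial r_i(h)}=\pi_i\frac{\hat p-b_i}{\hat p(1-\hat p)}+e_i,\qquad|e_i|\le\frac{2\alpha}{1-\alpha}\sum_{h'}\frac{B_i(h')}{B_i(h)}\big|\hat p(h')-b_i(h')\big|,\tag{8}$$
where $h'$ ranges over strict extensions of $h$.

Off the path, backward induction gives $\hat p=1/2$. Indeed, the induction hypothesis gives $e_i=0$. Then $\hat p<1/2$ would force both labelers to report 1, and $\hat p>1/2$ would force both to report 0. Both are contradictions. It follows that $|e_i|\le18\alpha/(1-\alpha)<0.091$ on the path.

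Consider a history on the path with $\pi_1,\pi_2\ge0.49$. If $\hat p\le0.55$, the first term of (8) for labeler 1 is at most $-0.098$, so $r_1=1$. Likewise, $\hat p\ge0.45$ forces $r_2=0$. At least one of these cases applies. Also, $r_1=1$ implies $\hat p\ge0.49$, and $r_2=0$ implies $\hat p\le0.51$. So $(r_1,r_2)=(1,0)$.

By forward induction this holds along the whole path, with $\hat p=\pi_1=1/2$ in odd slots and $\hat p=\pi_1=1/(2-\alpha)$ in even slots. Each pair of slots adds at least $\ln(4\cdot0.9\cdot0.4)>0.36$ to $R_1(T)$. It adds at least $0.5-0.37=0.13$ to the squared-loss regret.

*An equilibrium exists.* Take feedback $(1,0)$ on the path and $(1/2,1/2)$ off it. Off the path, the KL terms are zero and cannot decrease. Suppose labeler $i$ moves his feedback by $\Delta_t\ge0$ at the path history $h_t$ of slot $t$.

His share at $h_t$ changes by at most $\frac14\cdot\frac{2\alpha}{1-\alpha}\sum_{s<t}\Delta_s\le\alpha\sum_{s<t}\Delta_s$. So the aggregate probability of the label he favors falls by at least $0.49\Delta_t-\alpha\sum_{s<t}\Delta_s$. His loss is convex in this probability, with slope in $[-1.7,-0.35]$ at the proposed profile. His total loss therefore changes by at least
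$$\sum_tB_i(h_t)\,\Delta_t\,(0.35\cdot0.49-1.7\cdot9\alpha)\ge0.\qquad\blacksquare$$

### B. Proof of Lemma 2

Consider the game with $b_1^t=2/3$ and $b_j^t=1/3$ for all $j\ne1$ and all $t$. Fix $t$ and $i$, and modify the game from slot $t$ on. In slot $t$, labeler $i$ has preference $2/3$ and the others have $1/3$. Afterwards, everyone has $1/2$. Under honest feedback, this does not change the law of $\pi^t$ after any label history.

In the modified game, the later aggregates equal $1/2$ whatever the weights are. Raising $r_i^t$ from $2/3$ thus changes $L_i$ at rate
$$-\mathbb E_i\Big[\frac{\pi_i^t(1-\pi_i^t)}{3\hat p_t(1-\hat p_t)}\Big].$$
Honesty requires this rate to be nonnegative. Every label history has positive probability under $\mathbb P_i$, so $\pi_i^t\in\{0,1\}$ almost surely after each of them. This holds for all $i$ and $t$, so $\hat p_t\in\{1/3,2/3\}$ in the original game.

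Now draw the labels as fair coins and let $Z=\sum_t(2y_t-1)$. The system's expected loss is $\frac T2\ln\frac92$. The best labeler's loss is $\frac T2\ln\frac92-\frac{\ln2}2|Z|$. By Hölder's inequality,
$$\mathbb E|Z|\ge\frac{(\mathbb EZ^2)^{3/2}}{(\mathbb EZ^4)^{1/2}}\ge\sqrt{T/3}.$$
Some fixed sequence therefore has expected regret at least $\frac{\ln2}{2\sqrt3}\sqrt T\ge\sqrt T/5$. $\blacksquare$

### C. Proof of Proposition 1

By (1) and (5), $\sum_jw_j^{t+1}=\hat p_t[y_t]\sum_jw_j^t$. Hence
$$Q=\frac1N\sum_jW_j,\qquad L_i=-\mathbb E_i\ln Q.\tag{9}$$

*Mixing two strategies.* Let $r$ and $\theta$ be strategies of labeler $i$. Put $W^t=\prod_{s<t}r^s[y_s]$ and $\Theta^t=\prod_{s<t}\theta_s[y_s]$, and write $W=W^{T+1}$ and $\Theta=\Theta^{T+1}$. For $\lambda\in[0,1]$, define
$$r_\lambda^t=\frac{(1-\lambda)W^tr^t+\lambda\Theta^t\theta_t}{(1-\lambda)W^t+\lambda\Theta^t},\tag{10}$$
with $r_\lambda^t=r^t$ if the denominator vanishes. This is the construction in Kuhn's theorem [20].

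The value $r_\lambda^t$ lies in $[0,1]$ and depends only on $I_i^t$, so $r_\lambda$ is a strategy. Induction on $t$ gives
$$\prod_tr_\lambda^t[y_t]=(1-\lambda)W+\lambda\Theta.$$
Thus the functions $W_i$ available to labeler $i$ form a convex set. This set is also compact, as a continuous image of a finite-dimensional cube.

*The inequality.* Honest feedback gives $Q\ge B_i/N>0$. So a best response $r$ has finite loss, and $Q>0$ on the support of the conjecture. Feedback is sealed, so switching to $r_\lambda$ leaves every other $W_j$ unchanged. The loss of $r_\lambda$ is therefore
$$-\mathbb E_i\ln\Big(Q+\frac\lambda N(\Theta-W_i)\Big).$$
Its right derivative at $\lambda=0$ is nonnegative, which gives $\mathbb E_i[\Theta/Q]\le\mathbb E_i[W_i/Q]$. Finally, $W_i\le NQ$ by (9).

*Existence.* A game with nonempty compact convex Euclidean strategy sets has a pure equilibrium if its payoffs are continuous and concave in each player's own strategy [21]. Apply this to the variables $W_i$, with payoffs $\mathbb E_i\ln(Q+\xi)$ for $\xi>0$. Take a convergent sequence of these equilibria as $\xi\to0$. The payoffs are jointly continuous in $(W_1,\dots,W_N,\xi)$ as maps into $[-\infty,\infty)$, so each equilibrium inequality passes to the limit. $\blacksquare$

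### D. Proof of Theorem 1

The functions $\theta_t$ in (4) form a strategy of labeler $i$. By (3), (4) and (6),
$$\mathbb E_{\mathbb P}\big[e^{R_i(T)}\big]=\mathbb E_i\Big[\frac{\Theta}{B_i}\cdot\frac{B_i}{Q}\Big]=\mathbb E_i\Big[\frac\Theta Q\Big]\le N.$$
Jensen's and Markov's inequalities give the next two claims. In a signal-free game, apply the bound to each labeler with $\mathbb P$ a point mass on the given label sequence.

For the lower bound, take distinct sequences $y^{(1)},\dots,y^{(N)}$ and preferences with $B_i(y^{(i)})\ge1-\xi$. For each value of its random seed, a forecaster defines a distribution $Q$ on sequences. So $\mathbb EQ(y^{(i)})\le1/N$ for some $i$. By Jensen's inequality, the expected regret on $y^{(i)}$ is at least $\ln N+\ln(1-\xi)$. Let $\xi\to0$. $\blacksquare$

### E. Proof of Theorem 2

Fix an equilibrium with forecaster $Q$, and write $\rho_i=\rho_i(Q)$.

*(a)* Apply (6) to the strategy that reports the entries of a fixed sequence $y$. This gives
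$$\frac{B_i(y)}{Q(y)}\le\sum_{y'}W_i(y')\frac{B_i(y')}{Q(y')}\qquad\text{for all }y.$$
The right side is an average of the ratios on the left. So $W_i$ is supported on their maximizers:
$$W_i(y)>0\ \Longrightarrow\ Q(y)=e^{-\rho_i}B_i(y).\tag{11}$$
By definition, $Q\ge e^{-\rho_i}B_i$ for all $i$. Every $y$ has $Q(y)>0$, so some $W_i(y)$ is positive. This proves the formula for $Q$. If labeler $i$ is honest, then $W_i=B_i$ has full support, and (11) forces $Q=B_i$.

*(b)* Let $Q'$ have full support, since otherwise its regrets are infinite. Write $\rho_i'=\rho_i(Q')$. By (11), $Q'/Q\ge e^{\rho_i-\rho_i'}$ on the support of $W_i$. Using (9),
$$1=\frac1N\sum_i\sum_yW_i(y)\frac{Q'(y)}{Q(y)}\ge\frac1N\sum_ie^{\rho_i-\rho_i'}.\tag{12}$$
Since $e^x\ge1+x$, we get $\sum_i\rho_i\le\sum_i\rho_i'$. Equality forces $\rho_i'=\rho_i$ for all $i$. In that case $Q'\ge\max_ie^{-\rho_i}B_i=Q$, so $Q'=Q$.

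Thus $Q$ is the unique minimizer, and all equilibria share it. For $Q'=\max_iB_i/\mathcal S$ we have $\rho_i'\le\ln\mathcal S$, so (12) gives $\frac1N\sum_ie^{\rho_i}\le\mathcal S$.

*(c)* Let $N$ divide $T$, split the slots into $N$ equal blocks, and put $\xi=T^{-3/4}$. Labeler $i$ has preference $(1+\xi)/2$ in block $i$ and $1/2$ elsewhere. By Cauchy–Schwarz,
$$\mathcal S\le1+\sum_i\sum_y\big|B_i(y)-2^{-T}\big|\le1+N\sqrt{(1+\xi^2)^{T/N}-1}\to1.$$
Each $\rho_i^*$ is nonnegative, so (b) gives $\rho_i^*\to0$.

Honest feedback instead gives $Q=\frac1N\sum_jB_j$. On the sequence with ones exactly in block $i$, we have $B_j/B_i=\big(\frac{1-\xi}{1+\xi}\big)^{T/N}\to0$ for all $j\ne i$. The regret against $i$ on this sequence tends to $\ln N$, and it never exceeds $\ln N$ on any sequence. $\blacksquare$

### F. Proof of Theorem 3

Labeler $i$'s expected loss is $-\mathbb E_iU$, where
$$U=(1-\gamma)\ln\Big(\frac1N\sum_jW_j\Big)+\frac\gamma N\sum_j\ln W_j.$$
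It is finite, so $W_i>0$ on the support of his conjecture. Put
$$a=\frac{W_i}{\sum_jW_j},\qquad g=(1-\gamma)a+\frac\gamma N\in\Big[\frac\gamma N,1\Big].$$
By concavity of the logarithm, multiplying $W_i$ by $\lambda>0$ changes $U$ by
$$(1-\gamma)\ln(1-a+a\lambda)+\frac\gamma N\ln\lambda\ \ge\ g\ln\lambda.\tag{13}$$
This is the bound behind the EM algorithm [22].

Define $H_t=\mathbb E_i[g\mid I_i^t]$ and $H_t(y)=\mathbb E_i[g\mid I_i^t,y_t=y]$. Then
$$r_*^t[y]=b_i^t[y]\,\frac{H_t(y)}{H_t}$$
is a distribution on $\{0,1\}$ whose entries are at least $\varepsilon\gamma/N$.

Changing only the current feedback from $r_i^t$ to $r_*^t$ multiplies $W_i$ by $r_*^t[y_t]/r_i^t[y_t]$. By (13) and Pinsker's inequality, his conditional gain is at least
$$H_t\,\mathrm{KL}(r_*^t\,\|\,r_i^t)\ge\frac{2\gamma}N\,(r_*^t-r_i^t)^2.$$
Condition (i) now gives $|r_*^t-r_i^t|\le\varepsilon\gamma/(2NT)$. Hence $r_i^t[y]\ge(1-\frac1{2T})\,r_*^t[y]$ for both labels. Since $(1-\frac1{2T})^T\ge\frac12$,
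$$\frac{B_i}{W_i}\le2\prod_{t=1}^T\frac{H_t}{H_t(y_t)}=\frac{2M}{H_T(y_T)}\le\frac{2N}\gamma M,\qquad M=H_1\prod_{t=2}^T\frac{H_t}{H_{t-1}(y_{t-1})}.$$

By (ii), every $I_i^t$ reached under $\mathbb P$ has positive probability under his conjecture, and
$$\mathbb E_{\mathbb P}\big[H_t\mid I_i^{t-1},y_{t-1}\big]=H_{t-1}(y_{t-1}).$$
Therefore $\mathbb E_{\mathbb P}M=\mathbb E_{\mathbb P}H_1\le1$. If he is signal-free, then $M=H_1\le1$ on every sequence.

On $\mathcal U$, which is independent of his observations, (9) gives $Q\ge W_i/N$ for any actual feedback of the others. So $e^{R_i(T)}\le2N^2M/\gamma$ on $\mathcal U$. The claims follow, using Markov's inequality for the probability bound. $\blacksquare$

### G. Proof of Theorem 4

*The output is well defined.* On $[-1,1]$,
$$m'(x)=\frac{1-\tau^2}{1-\tau^2x^2}\in[1-\tau^2,1],\qquad v'(x)=2x\,m'(x),\qquad m(0)=v(0)=0.$$
For $x\ge0$, this gives $(1-\tau^2)x\le m\le x$ and $2mm'\le v'\le2x$. Since $m$ is odd and $v$ is even,
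$$m(x)^2\le v(x)\le x^2,\qquad|m(x)-x|\le\tau^2.\tag{14}$$
So $X_t$ exists and lies in $[-1,1]$.

*Squared loss becomes log loss.* Let $x=2q-1$ and $\sigma=2y-1$. For $z\sim\mathrm{Bernoulli}(\tilde y)$,
$$\ell(q,y):=\mathbb E\big[-\ln\tilde q[z]\big]=\ln2-\tfrac12\ln(1-\tau^2x^2)-\tau\sigma\operatorname{artanh}(\tau x).$$
The expected squared loss of the output is
$$G(q,y)=\tfrac14\big(v(x)-2\sigma m(x)+1\big)=A\,\big(\ell(q,y)-\ln2\big)+\tfrac14,\qquad A=\frac{1-\tau^2}{2\tau^2}.$$
By (14), $G(q,y)\le(q-y)^2+\tau^2/2$.

*The regret.* The map $p\mapsto\tilde p$ is affine. So, as in (9),
$$\tilde Q:=\prod_t\tilde q_t[z_t]=\frac1N\sum_j\prod_t\tilde r_j^t[z_t].$$
Each labeler's expected loss is $-A\,\mathbb E_i\ln\tilde Q$ plus a constant.

Use construction (10) with $W^t=\prod_{s<t}\tilde r^s[z_s]$ and $\Theta^t=\prod_{s<t}\tilde\theta_s[z_s]$. It again yields feedback in $[0,1]$ and mixes the final products linearly. The proof of Proposition 1 therefore applies. It gives existence, and $\mathbb E_i\big[\prod_t\tilde\theta_t[z_t]/\tilde Q\big]\le N$ for every strategy $\theta$.

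Take $\theta_t=y_t$, the fixed true label. The signals and noisy labels have law $\mu(s)\prod_t\tilde b_i^t[z_t]$ under his belief, and $\mu(s)\prod_t\tilde y_t[z_t]$ in truth. Hence $\mathbb E\big[\prod_t\tilde b_i^t[z_t]/\tilde Q\big]\le N$ under the true law. Jensen's inequality gives
$$\mathbb E\sum_t\big[\ell(q_t,y_t)-\ell(b_i^t,y_t)\big]\le\ln N.$$
Multiplying by $A$ and using the upper bound on $G(b_i^t,y_t)$,
$$\mathbb E\sum_t\big[(\hat p_t-y_t)^2-(b_i^t-y_t)^2\big]\le\frac{\ln N}{2\tau^2}+\frac{\tau^2T}2=\sqrt{T\ln N}.\qquad\blacksquare$$

### H. Proof of Theorem 5

*Feasible spending.* Fix labeler $i$. He observes only labels, so his spending is a function $S(h)$ on histories of length less than $T$. His balance at $h$ equals $S(h)$ plus his balances at the two children of $h$. Hence $\sum_hS(h)\le1$.

Conversely, every nonnegative $S$ with this property is feasible. Assign any unused amount to one history of length $T$, and let the balance at $h$ be the total assigned to its subtree.

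*Optimal spending.* Feedback affects only the current output, and only when he is followed. Replacing it by $b_i(h)$ therefore turns a best response into another best response with the same $S$. With truthful feedback, his loss is $\sum_hB_i(h)F_h(S(h))$ plus a constant, where
$$F_h(s)=\Big(1-\frac1T\Big)\mathbb E_i\Big[\sum_{j\ne i}\pi_j\,d_i(r_j,h)\,\Big|\,h\Big]+\frac{1-s^\kappa}{NT}D_h.$$
Here $\pi_j\propto S_j^\eta$ with $S_i=s$, and $D_h=\frac12\big(d_i(\varepsilon,h)+d_i(1-\varepsilon,h)\big)\in[1/T,1]$.

The function $F_h$ is strictly decreasing and is differentiable for $s>0$. Also, $F_h(0)-F_h(s)\ge s^\kappa/(NT^2)$, which has infinite slope at zero. So an optimal $S$ sums to one and is positive everywhere. An optimum exists: replacing $F_h(0)$ by $F_h(0+)$ gives a continuous problem, whose minimizers are positive for the same reason.

Since $S(h)>0$, he is followed with positive probability at every history. By (7), every best response has truthful feedback.

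Let $\phi_h=-S(h)F_h'(S(h))$ and $c=\kappa/(NT^2)=1/(2NT^3\Lambda)$. For $j\ne i$ we have $\partial\pi_j/\partial\ln S_i=-\eta\pi_i\pi_j$, and $\eta\le1$. Therefore, under any conjecture,
$$c\,S(h)^\kappa\le\phi_h\le1.$$
The first-order condition is $B_i(h)\phi_h=\nu S(h)$ for a single multiplier $\nu$. Summing over $h$ gives $\nu\le T$. At the empty history, $\nu\ge c\,S(\varnothing)^{\kappa-1}\ge c$. It follows that
$$S(h)\le B_i(h)/c,\qquad S(h)^{1-\kappa}\ge c\,B_i(h)/T.$$
Now $1/(1-\kappa)\le1+2\kappa\le2$ and $B_i(h)^{2\kappa}\ge e^{-2\kappa T\Lambda}=1/e$. Thus
$$\frac{c^2}{eT^2}\le\frac{S(h)}{B_i(h)}\le\frac1c.\tag{15}$$
The ratio of these two bounds is $K$.

*The regret.* Let $\pi_j^{\mathrm H}\propto B_j(h)^\eta$ be the exponential weights computed from the true preferences. For losses in $[0,\Lambda]$, following these weights has expected regret at most $\ln N/\eta+\eta T\Lambda^2/8$ [11, Theorem 2.2].

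Applying (15) to all labelers gives $\pi_j\ge K^{-\eta}\pi_j^{\mathrm H}$ at every history. So the two distributions are within total variation distance $1-K^{-\eta}\le\eta\ln K$. The second branch of Definition 6 adds at most $\Lambda/T$ per slot. Altogether,
$$\mathbb ER(T)\le\frac{\ln N}\eta+\eta T\Lambda(\Lambda+\ln K)+\Lambda,$$
and the choice of $\eta$ gives the claim. $\blacksquare$
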